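# Vector Gating Halves the Number of Norms Needed to Approximate a Scalar Invariant

Claude

*Autonomous unpublished manuscript*

## Abstract

A geometric vector perceptron (GVP) passes geometry to its scalar channels only through vector norms. We determine, to leading order, how many norms a deep network of gated GVPs must read to approximate every continuous $O(3)$-invariant scalar function of $\nu$ vectors, uniformly on bounded sets. All other resources, including scalar width and weight size, are unrestricted. We show that $3\nu+O(\sqrt\nu)$ norms suffice at depth $O(\log\nu)$ and that $3\nu-3$ are necessary at any depth. In contrast, for infinitely many $\nu$, a single GVP needs at least $6\nu-18$ norms, as does every network that separates orbits. The construction hides one additional, task-dependent measurement in small gated perturbations of the others.

## 1. Introduction

Equivariant networks for molecular structure hold both vectors and scalars, and an invariant prediction requires converting the former into the latter. The GVP of Jing et al. (2021a) does this by taking norms of linear combinations of vectors. Jing et al. (2021b) added *vector gating*, which lets scalars act back on vectors. Both papers prove universal approximation for a single GVP, assuming that the first three input vectors are linearly independent. Neither asks how few norms are needed, or whether gating changes the answer.

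*Separating invariants* are the standard route to universality on all inputs (Villar et al., 2021). One computes features that determine the input up to rotation and reflection, and then applies a dense network. Dym & Gortler (2025) show that $6\nu+1$ generic norms separate the orbits of $\nu$ vectors in $\mathbb R^3$, extending results from phase retrieval (Balan et al., 2006; Evans & Lai, 2020). This is about twice the dimension $3\nu-3$ of the orbit space. In the analogous problem of quantum tomography, the factor of two is forced by topology (Heinosaari et al., 2013; Kech et al., 2015).

*Adaptive measurements* can avoid such obstructions when the next measurement may depend discontinuously on earlier answers (Krieg et al., 2024). Gating also makes measurements adaptive, since the norms in one layer determine which combinations are formed in the next. Gates are continuous, however, so the obstruction to separation remains.

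Here, we show that gating nevertheless removes the factor of two for any one scalar target. The resulting networks need not determine their input. Instead, they confuse only inputs on which the target is nearly equal. A matching lower bound shows that no depth can improve the leading constant further.

## 2. Networks of Gated GVPs

A gated GVP maps $(\mathbf s,\mathbf V)$ to $(\mathbf s',\mathbf V')$ by

$$
\begin{aligned}
\mathrm V_h&=\mathbf W_h\mathbf V, &\qquad \mathrm s_m&=\mathbf W_m\,\mathrm{concat}(\|\mathrm V_h\|,\mathbf s)+\mathbf b_m,\\
\mathbf s'&=\sigma(\mathrm s_m), & \mathbf V'&=\sigma_g\big(\mathbf W_g\sigma^+(\mathrm s_m)+\mathbf b_g\big)\odot \mathbf W_\mu \mathrm V_h ,
\end{aligned}
$$

with row-wise norms and products. We take $\sigma_g$ to be logistic, and each of $\sigma,\sigma^+$ to be logistic or ReLU. A *network of depth $L$* composes $L$ GVPs and applies a linear map to the final scalars. Its input is $\mathbf V\in\mathbb R^{\nu\times3}$, with rows $\mathbf v_i$ and $\nu\ge3$. Let $\mathcal B_b$ be the set of inputs with all $\|\mathbf v_i\|\le b$.

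**Counting norms.** A norm is *read* if its column of $\mathbf W_m$ is nonzero. Unread norms need not be computed. Our cost is the total number $N$ of norms read in all layers. Scalar channels and unread vector channels are free.

By induction over the layers, the squares of the read norms have the form

$$
y_j=\|\mathbf V^Tw_j\|^2=w_j^TGw_j,\qquad G=\mathbf V\mathbf V^T, \tag{1}
$$

where $w_j\in\mathbb R^\nu$ is a continuous function of the norms read in earlier layers. The output is a continuous function of the *transcript* $y=(y_1,\dots,y_N)$.

## 3. Measuring Through the Gates

Fix vectors $w_1,\dots,w_N$ that form two tight frames:

$$
\sum_{j\le N-\nu}w_jw_j^T=I=\sum_{j>N-\nu}w_jw_j^T. \tag{2}
$$

The two groups of squared norms then have the same sum, so one norm is redundant. Algorithm 1 uses gates to perturb the second group by a small amount $\eta$. Each norm changes very little and retains its information. The difference of the two sums, divided by $2\eta$, is a new measurement.

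> **Algorithm 1.** Gated measurement
>
> **Input:** $\mathbf V\in\mathbb R^{\nu\times3}$.
> **Fixed:** vectors satisfying (2), and integers $0=k_0\le\dots\le k_{L-1}=\nu$.
> **Chosen for the target:** functions $u_j$ and $\phi$, and a number $\eta>0$.
>
> 1. In the first layer, read $\tilde y_j=\|\mathbf V^Tw_j\|^2$ for $j\le N-\nu$.
> 2. For $l=L-1,\dots,1$, use one layer to read, for all $N-k_l<j\le N-k_{l-1}$,
> $$\tilde y_j=\big\|\mathbf V^T\big(w_j+\eta\,u_j(\tilde y_1,\dots,\tilde y_{N-k_l})\big)\big\|^2 .$$
> 3. **Return** $\displaystyle\phi(\tilde y)+\frac1{2\eta}\Big(\sum_{j>N-\nu}\tilde y_j-\sum_{j\le N-\nu}\tilde y_j\Big)$.

As $\eta\to0$, the output tends to

$$
\phi(y)+\sum_{j>N-\nu}u_j^TGw_j, \tag{3}
$$

where $y$ is the unperturbed transcript. The difficulty is that most $u_j$ must be chosen while a continuum of inputs is still consistent with the answers. We therefore argue backwards. The last layer resolves most ambiguities. Those that remain are rare enough for the preceding layer to anticipate with fewer answers, and so on.

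## 4. Results

Table 1 summarizes the bounds. All proofs are in the Appendix.

**Theorem 1.** *Let $L\ge2$ and*
$$N=3\nu+\big\lceil(2/3)^{L-2}\nu\big\rceil+18\lceil\sqrt\nu\,\rceil+68 .$$
*For every continuous $O(3)$-invariant $F:\mathcal B_b\to\mathbb R$ and every $\epsilon>0$, some network $f$ of depth $L$ reads at most $N$ norms and satisfies $|F-f|<\epsilon$ on $\mathcal B_b$.*

Taking $L=2+\lceil\log_{3/2}\nu\rceil$ gives $N=3\nu+O(\sqrt\nu)$. The leading term is optimal.

**Theorem 2.** *There is a continuous invariant $F:\mathcal B_4\to[-1,1]$ such that every network of any depth that reads fewer than $3\nu-3$ norms has uniform error at least $1$.*

Neither one layer nor orbit separation can achieve the count of Theorem 1.

**Theorem 3.** *Let $\nu=2^e+3$ with $e\ge2$, and let $N\le6\nu-19$.*

*(a) Every network that reads $N$ norms, at any depth, gives the same transcript to two inputs in $\mathcal B_2$ whose Gram matrices are at Frobenius distance at least $2\sqrt2$.*

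*(b) Some invariant polynomial is not a uniform limit on $\mathcal B_2$ of depth-one networks that read $N$ norms.*

**Table 1.** Norms read on the full domain $\mathcal B_b$. Starred bounds are for $\nu=2^e+3$. The entries $6\nu+1$ follow from Dym & Gortler (2025).

| Task | Depth | Sufficient | Necessary |
|---|---|---|---|
| Separate orbits | any | $6\nu+1$ | $6\nu-18$ * |
| Approximate one scalar | $1$ | $6\nu+1$ | $6\nu-18$ * |
| Approximate one scalar | $2$ | $4\nu+O(\sqrt\nu)$ | $3\nu-3$ |
| Approximate one scalar | unrestricted | $3\nu+O(\sqrt\nu)$ | $3\nu-3$ |

**Degenerate inputs.** On a compact set where $\mathbf v_1,\mathbf v_2,\mathbf v_3$ are independent, one GVP with $3\nu-3$ norms already suffices. The norms of $\mathbf v_a$ and $\mathbf v_a+\eta\mathbf v_i$, for $a\le3$ and $i>a$, give the first three rows of $G$ up to $O(\eta)$, and these rows determine $G$. Thus, for the $\nu$ of Theorem 3, dropping the independence assumption doubles the cost of a single layer, and gating recovers the loss. This matters for atomic-level graphs, where vector channels may vanish or be coplanar.

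**Transfer learning.** Suppose all norms come from a frozen network and only a dense readout is retrained. Such a model is universal only if it separates orbits, so Theorem 3(a) applies. For those $\nu$, the saving therefore requires the measurements themselves to be trained for the task.

## 5. Conclusion

For one scalar invariant, a deep gated network needs $(3+o(1))\nu$ norms, half the number used by orbit separation. The result concerns expressive power. Our construction uses weights of order $1/\eta$ and does not cover the choice $\sigma^+=\mathrm{id}$. Its lower-order term also outweighs the saving at the 16 vector channels used by Jing et al. (2021b). The optimal count remains open at fixed depth $L\ge2$, for several outputs, and for deep networks with vector outputs.

## Appendix

### A. General position

Dimensions below are those of real semialgebraic sets (Bochnak et al., 1998). A *Gram matrix* is a positive semidefinite matrix of rank at most three.

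Let $A$ be a finite set of Gram matrices $G_a=V_aV_a^T$, where each $V_a$ has three columns. Write $U_A$ for the sum of their ranges, and define

$$
p(A)=\dim U_A,\qquad \delta(A)=3|A|-p(A).
$$

Adding a matrix raises $\delta$ by between $0$ and $3$. It raises $\delta$ by $3$ exactly when its range already lies in $U_A$. Let $Y(A)$ be the set of $w$ for which all the norms $\|V_a^Tw\|$, $a\in A$, are equal.

**Lemma 1.** *If $|A|=q$, $\delta(A)\le5$, and $\operatorname{rank}(G_a-G_b)\ge3$ for all $a\ne b$, then $Y(A)$ has codimension at least $q-1$.*

*Proof.* We may take the ambient space to be $U_A$. We use the following observation.

($*$) Let $B\neq\emptyset$, and let $Y'\subseteq Y(B)$ be semialgebraic and invariant under translation by $U_B^\perp$. If the range of $G_a$ is not contained in $U_B$, then intersecting $Y'$ with $Y(B\cup\{a\})$ lowers its dimension by at least one. The intersection is invariant under $U_{B\cup\{a\}}^\perp$.

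To see this, choose $x\perp U_B$ with $V_a^Tx\ne0$. The set $Y'$ is a union of lines parallel to $x$. On each line the norms indexed by $B$ are constant, while $\|V_a^Tw\|^2$ is a nonconstant quadratic. At most two points of the line remain.

We now induct on $q$. The cases $q\le2$ are immediate. For $q=3$, the quadratic forms $G_2-G_1$ and $G_3-G_1$ have rank at least three, so they are irreducible over $\mathbb C$. Unless they are proportional, their common zeros have codimension at least two. If they were proportional, the three matrices would be collinear. The range of the middle one would then contain the other two ranges, giving $\delta(A)\ge6$.

Let $q\ge4$. If some range is not contained in the sum of the others, apply induction and ($*$). Otherwise

$$\delta(A\setminus\{a\})=\delta(A)-3\le2\qquad\text{for every }a.$$

The origin has codimension $p(A)\ge3q-5\ge q-1$. Near a point where the vectors $(G_a-G_1)w$, $a\ne1$, are independent, $Y(A)$ has codimension $q-1$.

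At any other point $w\ne0$ of $Y(A)$, the vectors $z_a=V_a^Tw$ have a common length $\tau>0$, and there is $\lambda\ne0$ with

$$\sum_a\lambda_a=0,\qquad \sum_a\lambda_aV_az_a=0.$$

Let $B$ be the support of $\lambda$, so $|B|\ge2$. The vector $x=(\lambda_az_a)_{a\in B}$ belongs to the space

$$R_B=\Big\{(x_a)_{a\in B}:\sum_a V_ax_a=0\Big\},\qquad \dim R_B=\delta(B).$$

Moreover $z_a=\pm\tau x_a/\|x_a\|$ for $a\in B$. As this expression does not depend on the scale of $x$, the tuple $(z_a)_{a\in B}$ lies in a set of dimension at most $\delta(B)$. The tuple determines the projection of $w$ to $U_B$. Hence these $w$ lie in a $U_B^\perp$-invariant subset of $Y(B)$ of codimension at least

$$p(B)-\delta(B)=3|B|-2\delta(B).$$

If $B\ne A$, this is at least $3|B|-4\ge|B|$. Add all but one of the remaining matrices in turn. Each enlarges the span because $\delta$ stays at most two, so ($*$) gives codimension at least $q-1$.

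If $B=A$, then $3q-2\delta(A)\ge q-1$ unless $q=4$ and $\delta(A)=5$. In that case we must save one more dimension. The equation $\sum\lambda_a=0$ says that $\Psi(x)=\sum_a\pm\|x_a\|$ vanishes, for one of finitely many choices of signs. Each subspace $T_a=\{x\in R_A:x_a=0\}$ has dimension two, and $\dim R_A=5$. So $\Psi$ is analytic on the connected set $R_A\setminus\bigcup_aT_a$, and its vanishing saves a dimension unless $\Psi\equiv0$.

Suppose $\Psi\equiv0$. The function $\|x_4\|$ is not differentiable at any point of $T_4$, so $T_4$ is covered by the other $T_a$. It therefore equals one of them, say $T_3$. On this plane, $V_1x_1+V_2x_2=0$ and $\|x_1\|=\|x_2\|$. After right multiplication by orthogonal matrices, $V_1$ and $V_2$ thus share two columns. This gives $\operatorname{rank}(G_1-G_2)\le2$, a contradiction. ∎

Now put $r=\lceil\sqrt\nu\rceil$ and $g=\lceil(2/3)^{L-2}\nu\rceil$, so that $N=3\nu+g+18r+68$. Set

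$$k_0=0,\qquad k_{l+1}=\min\{\nu,\lfloor3k_l/2\rfloor+g\}.$$

For $l\ge1$ we have $k_l\ge\min\{\nu,(3/2)^{l-1}g\}$, so $k_{L-1}=\nu$.

Given vectors satisfying (2), write $y_j(Q)=w_j^TQw_j$ and $\pi_l=(y_1,\dots,y_{N-k_l})$. Let $H_l$ be the orthogonal complement of the last $k_l$ vectors, and define

$$\rho_l(A)=p(A)-\dim(U_A\cap H_l).$$

This is the dimension of the image of $U_A$ modulo $H_l$, so it is monotone and subadditive in $A$. The next lemma uses the dimension counting of Balan et al. (2006), in the constrained form studied by Kech & Wolf (2017).

**Lemma 2.** *There are vectors satisfying (2) with the following properties.*

*(a) No nonzero symmetric $Q$ of rank at most two has $y_j(Q)=0$ for all $j\le N-\nu$.*

*(b) For $0\le l\le L-2$, no fiber of $\pi_{l+1}$ contains a set $A$ of $q$ Gram matrices with $2\le q\le r+1$, $\delta(A)\le5$ and $\rho_l(A)\le4$, for which either*

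- *(i) $q=r+1$, or*
- *(ii) $\delta(A)\ge3$ and $\rho_l(A)\le3q-6$.*

*Proof.* Let $\mathcal W$ be the manifold of $N\times\nu$ matrices $W$ whose rows satisfy (2). We show that each of the finitely many kinds of failure has positive codimension in $\mathcal W$.

Fix $E\in\mathbb R^{\nu\times p}$ with orthonormal columns. The map $W\mapsto WE$ sends $\mathcal W$ onto a product of two Stiefel manifolds, of total dimension $Np-p(p+1)$. Its fibers have equal dimension, because it is equivariant for the transitive action of $O(N-\nu)\times O(\nu)$. The matrices $E$ form a set of dimension $\nu p-p(p+1)/2$. Hence, for semialgebraic $\mathcal Z\subseteq\mathbb R^{N\times p}$, the $W$ with $WE\in\mathcal Z$ for some $E$ have codimension at least

$$
\operatorname{codim}\mathcal Z-\nu p-p(p+1)/2. \tag{4}
$$

For (a), write $Q=EME^T$ with $p\le2$. The first $N-\nu$ rows of $WE$ lie in the zero set of the nonzero form $M$, which has at most three parameters. So (4) is at least $N-3\nu-6>0$.

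For (b), fix $q$, $\delta$, $\rho=\rho_l(A)$ and $p=3q-\delta$. Put $k=k_l$ and $t=N-k_{l+1}$, and let the columns of $E$ span $U_A$. In these coordinates, $A$ has at most $3pq$ parameters. Given (a), we need only consider sets $A$ to which Lemma 1 applies. Each of the first $t$ rows of $WE$ then lies in a set of codimension at least $q-1$. The last $k$ rows form a matrix of rank $\rho$, which has at most $\rho(k+p)$ parameters. So (4) is at least

$$
t(q-1)-p(\nu-k)-\rho k-\big[\rho p+3pq+p(p+1)/2\big].
$$

Since $p\le3q$ and $\rho\le4$, the bracket is at most

$$\tfrac{27}2q(q+1)\le\tfrac{27}2(q-1)(q+4)\le\tfrac{27}2(q-1)(r+5).$$

Also $t\ge3(\nu-k)+\frac32k+18r+68$. The codimension is therefore strictly greater than

$$
(q-1)\big(\tfrac32k+4r\big)+(\delta-3)(\nu-k)-\rho k .
$$

In case (i), this is at least $4r^2-3(\nu-k)-4k\ge0$. In case (ii), it is nonnegative because $\rho\le\min\{4,3q-6\}\le\frac32(q-1)$. ∎

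### B. Proof of Theorem 1

Fix vectors as in Lemma 2 and let $K=\{\mathbf V\mathbf V^T:\mathbf V\in\mathcal B_b\}$. Continuous invariant functions on $\mathcal B_b$ correspond to continuous functions on $K$. We show that the functions (3) are dense in $C(K)$, and then approximate them by GVPs.

Let $\mathcal L_l$ be the linear space of functions

$$\phi(y)+\sum_{j>N-k_l}u_j^TGw_j,$$

where $\phi$ and the $u_j$ are continuous and each $u_j$ depends only on the answers allowed in Algorithm 1. These spaces increase with $l$, and $\mathcal L_l$ is closed under multiplication by continuous functions of $\pi_l$. Call a finite signed measure on $K$ *$l$-null* if it annihilates $\mathcal L_l$. By the Hahn–Banach theorem, density follows if the only $(L-1)$-null measure is zero.

**Localization.** We use the argument of de Branges (1959). For compact $K'\subseteq K$, the $l$-null measures on $K'$ of norm at most one form a weak\*-compact convex set. By the Krein–Milman theorem, it is the closed convex hull of its extreme points.

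Every nonzero extreme point $\alpha$ is supported in one fiber of $\pi_l$. Indeed, let $0<\chi<1$ be a continuous function of $\pi_l$. Both $\chi\alpha$ and $(1-\chi)\alpha$ are $l$-null, and their norms sum to one. Extremality makes $\chi\alpha$ a multiple of $\alpha$, so $\chi$ is constant on the support.

**Finite supports.** Let $\alpha\neq0$ be $l$-null with finite support $B$, and put $Q=\sum_{a\in B}\alpha_aG_a$. Testing against constants gives $|B|\ge2$. Testing against the coordinates of $y$ gives $y_j(Q)=0$ for all $j$. Taking the $u_j$ constant gives $Qw_j=0$ for $j>N-k_l$, so the range of $Q$ lies in $U_B\cap H_l$.

We can write $Q=XJX^T$, where $X$ concatenates the $V_a$ and $J$ is an invertible diagonal matrix of size $3|B|$. Sylvester's rank inequality gives

$$\operatorname{rank}Q\ge2p(B)-3|B|=p(B)-\delta(B).$$

In particular $\rho_l(B)\le\delta(B)$. If $\delta(B)\le2$, then $\operatorname{rank}Q\ge3|B|-4>0$, and Lemma 2(a) improves this to $\operatorname{rank}Q\ge3$. Thus

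$$
\delta(B)\le2\quad\Longrightarrow\quad \rho_l(B)\le2\ \text{ and }\ \dim(U_B\cap H_l)\ge3. \tag{5}
$$

**Induction.** We claim that, for $0\le l\le L-1$, every nonzero $l$-null measure supported in a fiber of $\pi_l$ has finite support with $\delta\le2$. Note that $\delta(A)\le2$ implies $3|A|\le\nu+2$. So a set is finite if all its finite subsets have $\delta\le2$.

First take $l=0$. The support has at least two points. It does not contain the zero matrix, which by (2) is alone in its fiber. If a finite subset had $\delta\ge3$, list its elements and stop as soon as the list has $r+1$ elements or has $\delta\ge3$. The list has at least two elements, $\delta\le5$ and $\rho_0=0$. This contradicts Lemma 2(b).

Next assume the claim for some $l\le L-2$, and let $K'$ be a fiber of $\pi_{l+1}$ in $K$. Consider all nonzero $l$-null measures supported in single fibers of $\pi_l$ inside $K'$. Let $S$ be the union of their supports.

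Suppose a finite subset of $S$ has $\delta\ge3$. Choose a smallest collection of these supports whose union has $\delta\ge3$. By induction it has at least two members. Let $C$ be one of them and $B$ the union of the others. A generic linear combination of the corresponding measures is $l$-null and has support exactly $B$. Both $B$ and $C$ have $\delta\le2$, so (5) gives $\rho_l(B\cup C)\le4$.

List the elements of $B$ and then those of $C\setminus B$. Stop as soon as the list $A$ has $r+1$ elements or has $\delta(A)\ge3$. Then $|A|\ge2$, $\delta(A)\le5$ and $\rho_l(A)\le4$. If $|A|=r+1$, this contradicts Lemma 2(b)(i). Otherwise $\delta(A)\ge3$ and $A\supseteq B$, so (5) gives

$$\rho_l(A)\le p(A)-3\le3|A|-6.$$

This contradicts Lemma 2(b)(ii).

Hence $S$ is finite and $\delta(S)\le2$. By localization, every $l$-null measure on $K'$ is supported in $S$. This includes every $(l+1)$-null measure on $K'$, which completes the induction.

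Finally, $H_{L-1}=0$, since the last $\nu$ vectors form a basis. By the claim and (5), no fiber of $\pi_{L-1}$ supports a nonzero $(L-1)$-null measure. By localization, neither does $K$. So $\mathcal L_{L-1}$ is dense.

**Realization.** Choose a function (3) within $\epsilon/3$ of $F$. Choose $R$ larger than $1+y_j(G)$ for all $j$ and $G\in K$. We use the fact that networks with one hidden layer and a continuous nonpolynomial activation are dense in the continuous functions on a compact set (Leshno et al., 1993).

Each GVP passes all norms read so far to the next through scalar channels. Since $\sigma$ is injective on $[0,\infty)$ and maps it into itself, this is a fixed continuous injective encoding. Each GVP also carries $\mathbf v_1,\dots,\mathbf v_\nu$ in unread hidden channels. It outputs them with gate $1/2$, and the next layer rescales them.

For each norm $j$ of the next layer and each $i\le\nu$, the GVP also outputs $\gamma_{ji}\mathbf v_i$, where $\gamma_{ji}$ is a gate. For a large constant $c$, its preactivation can approximate $\sigma_g^{-1}(1/2+u_{ji}/c)$ uniformly for answers in $[0,R]$. We may therefore replace $u_{ji}$ by $c(\gamma_{ji}-1/2)$ while keeping (3) within $\epsilon/2$ of $F$. This choice does not depend on $\eta$. The vector $\mathbf V^T(w_j+\eta u_j)$ is now a fixed linear combination of output channels, so the next GVP can read its norm.

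For small $\eta$, induction over the layers shows that the answers stay in $[0,R]$ and that $\tilde y=y+O(\eta)$ uniformly. By (2),

$$
\frac1{2\eta}\Big(\sum_{j>N-\nu}\tilde y_j-\sum_{j\le N-\nu}\tilde y_j\Big)
=\sum_{j>N-\nu}u_j^TGw_j+\frac\eta2\sum_{j>N-\nu}u_j^TGu_j ,
$$

with the $u_j$ evaluated at the perturbed answers. (Recovering a term from a first-order cancellation is the idea behind border rank; see Bini et al., 1979.) The output of Algorithm 1 thus converges uniformly to (3).

Fix $\eta$ so that this output is within $3\epsilon/4$ of $F$. It is a continuous function of the norms and scalars available to the last GVP. That GVP's scalar outputs, followed by the final linear map, approximate it to within less than $\epsilon/4$. ∎

### C. Proof of Theorem 2

The idea is that a short transcript is constant on a long algebraic set, and that a random function oscillates on all such sets.

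Let $D=3\nu-3$. Consider inputs whose top $3\times3$ block is lower triangular and whose $D$ free entries lie in $[1,2]$. They form a cube $I\subset\mathcal B_4$. By uniqueness of the Cholesky factorization, distinct points of $I$ have distinct Gram matrices. By Tietze's theorem, every continuous $F:I\to[-1,1]$ therefore extends to a continuous invariant function with the same bound.

For $W\in\mathbb R^{(D-1)\times\nu}$ with rows $w_j$, and $y\in\mathbb R^{D-1}$, put

$$S(W,y)=\{\mathbf V\in I:\|\mathbf V^Tw_j\|^2=y_j\text{ for all }j\}.$$

Call this set *long* if its projection to some coordinate is all of $[1,2]$.

First, we construct $F$ taking both values $\pm1$ on every long set. Divide $I$ into $M^D$ equal closed cells. By the Tarski–Seidenberg theorem, whether $S(W,y)$ meets a cell is decided by the signs of a fixed list of polynomials in $W$, $y$, the corner of the cell and its side length. For fixed degree and a fixed number of variables, $n$ polynomials have only polynomially many sign patterns in $n$ (Pollack & Roy, 1993). So only polynomially many collections of cells, in $M$, arise as $(W,y)$ varies.

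Give the grid vertices independent uniform signs, and interpolate multilinearly to obtain $F$. A long set meets at least $M/2$ pairwise disjoint cells. On each cell, $F\equiv1$ with probability $2^{-2^D}$, and likewise $F\equiv-1$. The probability that one of these two kinds of cell is missing is at most $2(1-2^{-2^D})^{M/2}$. For large $M$, a union bound over the collections of cells gives the required $F$.

Next, take a network that reads at most $D-1$ norms, and pad its transcript with zeros. A transcript $y$ determines all the $w_j$ in (1). By induction over the layers, the points of $I$ with transcript $y$ form exactly one set $S(W,y)$.

Finally, one of these sets is long. Cover $\mathbb R^{D-1}$ by open sets of diameter less than $\epsilon$, with each point in at most $D$ of them. The connected components of their preimages cover $I$ with multiplicity at most $D$. By Lebesgue's covering theorem, some member of such a cover meets two opposite faces. Being connected, it projects onto the whole range of that coordinate.

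Let $\epsilon\to0$ along a subsequence on which the coordinate is fixed and the transcripts converge to some $y$. By compactness, the inputs with transcript $y$ form a long set. The network is constant on this set, while $F$ takes both values $\pm1$. ∎

### D. Proof of Theorem 3

We use the Stiefel–Whitney obstruction to immersion, in the spirit of Heinosaari et al. (2013) and Kech et al. (2015). Cohomology has coefficients in $\mathbb Z/2$.

Let $\gamma$ be the tautological bundle over the Grassmannian of 3-planes in $\mathbb R^\nu$. For a plane with orthonormal frame $V_0\in\mathbb R^{\nu\times3}$, consider the matrices $X\in\mathbb R^{\nu\times3}$ with $V_0^TX$ symmetric. Identifying $(V_0,X)$ with $(V_0O,XO)$ for $O\in O(3)$ gives a bundle $\mathcal E$ of rank $D=3\nu-3$. It satisfies $\mathcal E\oplus\Lambda^2\gamma\cong\gamma^{\oplus\nu}$.

For $\|X\|_F=1$, the inputs $V_0\pm X$ lie in $\mathcal B_2$. Let $G_\pm$ be their Gram matrices. Writing $X=V_0S+X_\perp$, with $S$ symmetric and $V_0^TX_\perp=0$, gives

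$$\|G_+-G_-\|_F^2=16\|S\|_F^2+8\|X_\perp\|_F^2\ge8 .$$

The difference of the two transcripts is continuous and odd in $X$. It is therefore a section of $N$ copies of the tautological line bundle on $\mathbb P(\mathcal E)$. If $z$ is the first Stiefel–Whitney class of that line bundle, the section has a zero whenever $z^N\ne0$.

By the projective bundle formula, $1,z,\dots,z^{D-1}$ form a basis over the cohomology of the Grassmannian. The coefficient of $z^{D-1}$ in $z^{D-1+j}$ is the degree-$j$ part of $w(\mathcal E)^{-1}$.

To compute this class, pull back to the manifold of ordered triples of orthogonal lines, with classes $x_1,x_2,x_3$. There $x_i^\nu=0$, and the monomials $x_1^{a_1}x_2^{a_2}x_3^{a_3}$ with $a_i\le\nu-i$ form a basis. Since $2^{e+1}=2\nu-6\ge\nu$, we have $(1+x_i)^{2\nu-6}=1$. Hence

$$
w(\mathcal E)^{-1}=w(\Lambda^2\gamma)\,w(\gamma)^{-\nu}=\prod_{i<j}(1+x_i+x_j)\prod_i(1+x_i)^{\nu-6}.
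$$

The part of degree $3\nu-15$ is

$$(x_1x_2x_3)^{\nu-6}\sum_{i\ne j}x_i^2x_j,$$

a sum of six distinct basis monomials. So $z^{6\nu-19}\ne0$, which proves (a).

For (b), take $F=\sum_{i\le j}G_{ij}^{\,n_{ij}}$, where the $n_{ij}$ are distinct odd positive integers. For each pair $G_\pm$ above, $F(tG_+)-F(tG_-)$ is a nonzero polynomial in $t$. The pairs form a compact set, so the maximum of its absolute value over $t\in[0,1]$ is at least some $c>0$, uniformly in the pair.

At depth one the $w_j$ are constant. The pair found in (a) therefore keeps equal transcripts after scaling by any $t\in[0,1]$. Every depth-one network that reads $N$ norms consequently has error at least $c/2$. ∎
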